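# The Edit Cost of Anonymizing Sparse Random Networks against Low-Rank Attacks: Quantification, Attack, and Defense

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, up to constant factors, how many edges a publisher must change to protect a sparse random network from a broad class of structural De-Anonymization (DA) attacks. The publisher and the adversary hold independent edge samples, at rates $p_a$ and $p_u$, of a random graph with prescribed expected degrees. We assume that the average degree is a sufficiently large constant, and that the normalized degree distribution has a bounded density and a finite moment of order above one. The answer is a $\Theta(p_ap_u)$ fraction of the edges.

First, we give a seedless polynomial-time attack that re-identifies 99% of the users, in expectation, against *every* mechanism that changes at most a $c\,p_ap_u$ fraction of the edges. Second, we give a mechanism that changes at most a $C\,p_ap_u$ fraction and withstands all low-rank scores. These are linear combinations of up to $\exp(n^\gamma)$ arbitrary features of the release, and they include low-degree polynomials. Every mechanism below the first bound fails the same security test, so the law is unconditional within this class. Without the rank restriction, the required fraction tends to one as the degree grows. We do not prove security against all polynomial-time attacks.

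**Keywords:** De-anonymization; secure data publishing; privacy–utility tradeoff; graph matching; semidefinite programming

## 1. INTRODUCTION

Social networks and contact traces are often shared after the names of their users have been removed. An adversary who holds a second, named network on the same users can often restore the names from structure alone [2]. Publishers therefore edit the graph before releasing it [4, 6], although experiments show that known schemes remain vulnerable [7].

Ji, Li, Srivatsa, and Beyah [1] studied DA for graphs with an arbitrary degree sequence. They gave sufficient conditions for DA and designed a seedless attack that minimizes a matching error. They closed by asking for a quantitative tradeoff between privacy and utility, and for publishing schemes that resist structural attacks while keeping the data useful.

Answering this requires a lower bound that holds for every mechanism, including one designed with the attack in mind. It also requires a mechanism whose guarantee covers more than a list of known attacks. We obtain both, and their costs match. The results are asymptotic, hold in the Poisson form of the model of [1], and use the degree assumptions stated above.

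- **Quantification.** The least fraction of edges that must be changed for security against low-rank scores is $\Theta(p_ap_u)$. Against scores of unrestricted rank, it tends to one as the average degree grows.
- **Attack.** A semidefinite program re-identifies a $1-\eta$ fraction of the users in expectation, for any fixed $\eta,p_a,p_u>0$. It tolerates arbitrary changes to a small constant fraction of the edges, provided that the relative change in the degrees is at most $c\,p_ap_u$.
- **Defense.** The publisher groups users into $K$ classes and equalizes the number of neighbors that the members of one class have in another. If $Kp_ap_u<1$, this release is secure against low-rank scores for every degree sequence, even when a small power of $n$ users are given to the adversary as seeds.

Section 2 reviews earlier work and Section 3 gives the model. Section 4 states the tradeoff. Sections 5 and 6 present the attack and the defense, and Sections 7 and 8 discuss consequences and open questions. All proofs are in the appendices.

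## 2. RELATED WORK

### 2.1 State-of-the-Art Advances

The edge sampling model is due to Pedarsani and Grossglauser [3]. Without a computational limit, partial recovery in sparse graphs is governed by the common graph of the two samples. See Du [10] for Erdős–Rényi graphs and Vassaux [11] for inhomogeneous ones.

For sparse Erdős–Rényi graphs, efficient algorithms are known when the squared correlation exceeds Otter's constant $0.338\ldots$ and the degree is large enough [12, 13]. Low-degree bounds suggest hardness below that constant [14]. These works consider random noise and no strategic publisher.

### 2.2 Anonymization and DA

#### 2.2.1 Anonymization Schemes

Liu and Terzi [4] make every degree value occur at least $k$ times. Hay et al. [5] study adversaries who know iterated degree profiles, and Ying and Wu [6] study random edits and switches. Cullina et al. [8] show that sampling can prevent exact DA while preserving communities. Lee et al. [9] relate utility to sufficient conditions for DA. Our defense strengthens degree anonymity to an equitable partition. Its output has the law of an equitable random graph [20].

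#### 2.2.2 DA Schemes

Yu, Xu, and Lin [15] match a constant fraction of a power-law graph from polylogarithmically many seeds. Ameen and Hajek [16] give information-theoretic results for corrupted nodes. Li [17] efficiently matches Gaussian matrices in which a minor of size $n/\mathrm{polylog}\,n$ is corrupted. The idea that labels enlarge the family of usable patterns, and so allow correlation below Otter's threshold, appears in [18, 19].

#### 2.2.3 Remarks

We know of no earlier matching bounds on the edit cost of anonymity against a restricted adversary in this model. Several of our tools are standard:

- The semidefinite constraints come from quadratic assignment [21] and the noncommutative Grothendieck problem [22].
- Even walks in signed graphs are counted as in [23].
- Symmetrization and decoupling are treated in [24].
- Our security definition extends the low-degree criterion [25]. Excluding small dense subgraphs in its analysis follows [14].
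- The choice of degree classes is a standard companding construction [26].

## 3. SYSTEM MODEL

### 3.1 Data Model

The users are $V=\{1,\dots,n\}$. User $i$ has expected degree $dw_i$, where $w_i>0$ and $\sum_iw_i=n$. Put $m=dn/2$.

The underlying multigraph $G$ has $\mathrm{Poisson}(dw_iw_j/n)$ edges between $i\ne j$ and $\mathrm{Poisson}(dw_i^2/2n)$ loops at $i$, all independently [27]. The publisher's graph $G^a$ and the auxiliary graph $G^u$ keep each edge of $G$ independently, with probabilities $p_a,p_u\in(0,1]$. Write
$$\rho=\sqrt{p_ap_u}.$$
The parameters $d,p_a,p_u$ stay fixed as $n\to\infty$.

**Assumption A.** The empirical distribution of the $w_i$ converges to a law $\mu$ of mean one. This law has a density bounded by $f_{\max}$, and $\int(1+w)^{1+b}\,d\mu(w)<\infty$ for some $b\in(0,1]$.

Normalized Pareto laws with density exponent above 2 satisfy this assumption. So do lognormal and exponential laws.

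### 3.2 Publishing Mechanisms

A *mechanism* is any randomized map from $G^a$ to a multigraph $R$ on $V$. It may use the weights, all other parameters, and unlimited computation. It does not see $G^u$. The graph $R$ is released under a uniformly random relabeling.

The *distortion* and the *degree distortion* of a mechanism are
$$\delta=\frac{\mathbb E\sum_{i\le j}|R_{ij}-G^a_{ij}|}{p_am},\qquad \delta_{\deg}=\frac{\mathbb E\sum_i|\deg_R(i)-\deg_{G^a}(i)|}{2p_am}.$$
Note that $\delta_{\deg}\le\delta$.

### 3.3 DA Attacks and Security

An attack receives the release and the named graph $G^u$, and assigns names to released users.

Let $U$ be a list of distinct users, possibly empty. Typically its first member is a target and the others are seeds. Let $O_U$ be the release up to isomorphism, with the members of $U$ marked by their positions in the list. A *score of rank $N$* is a function
$$\Phi=\sum_{j=1}^N\alpha_j(G^u)\,\beta_j(O_U),$$
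where the real functions $\alpha_j,\beta_j$ are arbitrary. Let $P$ be the true law of $(G^u,R)$, and let $Q$ be the product of its marginals.

**Definition 1.** A mechanism is *secure* if there are $\gamma,C>0$ with the following property. For all large $n$ and every $U$ with $|U|\le n^\gamma$, there is an event $\mathcal E$, determined by $R$ and $U$, such that
$$\mathbb E_P[\Phi\mathbf 1_{\mathcal E}]\le C\,(\mathbb E_Q\Phi^2)^{1/2}\tag{1}$$
for every score of rank at most $\exp(n^\gamma)$. The probability of $\mathcal E$ must tend to one uniformly in $U$.

Thus no such score separates the true user from a user of an unrelated release by a diverging number of standard deviations. The definition covers inner products and cosine similarities of embeddings of polynomial dimension, however they are computed. By counting monomials, it also covers polynomials of degree $n^{\gamma/2}$ in the release whose coefficients depend arbitrarily on $G^u$.

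## 4. QUANTIFICATION OF THE EDIT COST

### 4.1 Low-Rank Scores

Let $\mathrm{Cost}(d)$ be the infimum of $\limsup_n\delta$ over all secure mechanisms.

**Theorem 1.** *Under Assumption A there are $c,C>0$, depending only on $\mu$, such that for all $p_a,p_u\in(0,1]$ and all $d\ge d_0(\mu,p_a,p_u)$,*
$$c\,p_ap_u\le\mathrm{Cost}(d)\le C\,p_ap_u.$$
*Moreover, for large $n$, one seedless polynomial-time attack re-identifies at least $0.99n$ users in expectation against every mechanism with $\delta\le c\,p_ap_u$.*

Both bounds arise from the number of degree levels that survive publication. A large constant times $1/(p_ap_u)$ levels suffice for the attack. Fewer than $1/(p_ap_u)$ levels can be published securely. Rounding the degrees to $K$ levels changes a fraction of order $1/K$ of the edges.

### 4.2 Unrestricted Scores

**Theorem 2.** *Under Assumption A, fix $p_a,p_u$ and $\delta_0<1$. For all sufficiently large $d$, no mechanism with $\delta\le\delta_0$ satisfies Definition 1 with the rank restriction removed.*

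The empty graph has distortion one. So without the rank restriction, no secure mechanism does appreciably better than publishing nothing. Theorem 2 is a routine first-moment bound, included to show that the restriction matters. Both theorems are proved in Appendix D.

## 5. AN OPTIMIZATION BASED ATTACK

Fix $\eta\in(0,1)$. Let $\lambda$ and $\Lambda$ be the $\eta/4$ and $1-\eta/4$ quantiles of $\mu$. Divide $(\lambda,\Lambda]$ into $K$ intervals of equal $\mu$-mass. The *color* of a number is the index of its interval, or 0 if it lies outside $(\lambda,\Lambda]$. Put
$$\Delta=\Lambda^2d,\qquad\tau=9\sqrt{p_a\Delta/K}.$$

For colorings $\chi,\chi':V\to\{0,\dots,K\}$, define two sets.

- $\mathcal K(\chi')$ is the convex set of symmetric matrices that vanish on rows and columns of color 0 and whose $K^2$ color blocks each have operator norm at most $\tau$.
- $\mathcal X(\chi,\chi')$ is the set of random $n\times n$ matrices $X$ such that $X_{ij}=0$ unless $\chi(i)=\chi'(j)\ne0$, and $\mathbb E_XXX^\top\preceq I$ and $\mathbb E_XX^\top X\preceq I$.

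Here $\mathbb E_X$ averages over $X$ only. For symmetric $A,B$, set
$$F(A,B;X)=\mathbb E_X\operatorname{tr}(AXBX^\top),\qquad Y_{ij}=\mathbb E_XX_{ij}^2.$$
Over permutation matrices, maximizing $F$ is equivalent to minimizing the DA error of [1].

**Algorithm 1.**

1. Let $\chi(i)$ be the color of $\deg_{G^u}(i)/(p_ud)$. Let $\chi'(j)$ be the color of $\deg_R(j)/(p_ad)$.
2. Let $\hat A$ and $\hat B$ be the adjacency matrices of the simple graphs underlying $G^u$ and $R$, with rows and columns of color 0 set to zero.
3. Cap the singular values of each block of $\hat B$ at $\tau$. The result $H$ is the Frobenius projection of $\hat B$ onto $\mathcal K(\chi')$.
4. Maximize $F(\hat A,H;X)$ over $\mathcal X(\chi,\chi')$, to additive error 1.
5. Give released user $j$ the name $i$ whenever $Y_{ij}>1/2$.

Step 4 is a semidefinite program in the second-moment matrix of $X$, so it takes polynomial time. The rows and columns of $Y$ sum to at most one, so Step 5 returns a partial matching. The algorithm uses $\mu,d,p_a,p_u$. It needs neither the individual weights nor the mechanism.

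**Theorem 3.** *Under Assumption A, for each $\eta\in(0,1)$ there are $L\ge1$ and $c>0$, depending only on $\mu,\eta$, such that the following holds. Let $K=\lceil L/\rho^2\rceil$, let $d\ge d_0(\mu,\eta,p_a,p_u)$, and let $n$ be large. For every mechanism with*
$$\delta\le c\quad\text{and}\quad\delta_{\deg}\le c\rho^2,$$

*(i) Algorithm 1 re-identifies at least $(1-\eta)n$ users in expectation;*

*(ii) with $U$ empty, there is a score of rank $n^{O(1)}$ such that $\mathbb E_P[\Phi\mathbf 1_{\mathcal E}]>n(\mathbb E_Q\Phi^2)^{1/2}$ whenever $\mathcal E$ is determined by $R$ and has probability $1-o(1)$.*

The proof is in Appendices A and B. Step 3 makes the noise in $G^u$ contribute only $O(\rho dn/\sqrt K)$ to the objective, whatever the publisher does. The true matching contributes order $\rho^2dn$.

## 6. A DEGREE CLASS DEFENSE

Fix an integer $J$ and put $n_0=2\lfloor n/2J\rfloor$. Set aside the $n-Jn_0<2J$ users of smallest weight and publish them as isolated. Partition the others into classes $V_1,\dots,V_K$ of sizes $n_r=\ell_rn_0$, where the $\ell_r$ are positive integers with sum $J$. The partition depends only on the weights.

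Let $W_r=\sum_{i\in V_r}w_i$. Let $h_{rs}$ be the largest multiple of $\ell_r\ell_sn_0$ that is at most $p_adW_rW_s/n$. The *quota* $q_{rs}=h_{rs}/n_r$ is an integer.

**Algorithm 2.** For each $r\le s$, independently:

1. List the edges of $G^a$ between $V_r$ and $V_s$ in random order. If $r=s$, also order the two ends of each edge randomly.
2. Cut or extend the list to length $h_{rs}$, or to $h_{rr}/2$ if $r=s$. A fresh edge has independent ends, drawn from the two classes proportionally to weight.
3. Call the edge ends *slots*. From each user of $V_r$ who holds more than $q_{rs}$ slots, take away the excess, chosen uniformly. Hand these slots uniformly at random to users below quota until all quotas are met. If $r\ne s$, do the same independently in $V_s$ with quota $q_{sr}$.

The release consists of the resulting edges. Every user of $V_r$ then has exactly $q_{rs}$ edge ends leading to $V_s$. The running time is nearly linear.

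**Theorem 4.** *Fix $d,J,K$ with $Kp_ap_u<1$. For any weights and any partition as above, Algorithm 2 is secure, even if the class labels are included in $O_U$. The event $\mathcal E$ fails with probability $O(n^{-1/2})$. The distortion satisfies*
$$\delta\le\frac2n\sum_r\sum_{i\in V_r}\Big|w_i-\frac{W_r}{n_r}\Big|+2\sqrt{\frac K{p_ad}}+\frac{2J}{p_ad}+o(1).\tag{2}$$

The quotas fix the number of homomorphic copies of every tree. Only about $K^k$ independent statistics of degree $k$ remain, and the squared correlation with $G^u$ at that degree is at most $\rho^{2k}$. The series $\sum_k(K\rho^2)^k$ converges. Appendix C turns this count into a proof and derives the following bound on actual re-identification.

**Corollary 5.** *In the setting of Theorem 4, fix fewer than $\lfloor n^\gamma\rfloor$ seeds independently of the graphs, with $\gamma$ as in Definition 1. Suppose an attack computes, for each other released user, a signature of at most $n^\gamma$ bits from the whole release with that user and the seeds marked. It then guesses the user's name from this signature and all of $G^u$. Whatever its running time, it re-identifies $O(\sqrt n)$ users in expectation.*

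## 7. IMPLICATIONS AND DISCUSSION

**Light degree-preserving perturbation fails.** Edge switching has $\delta_{\deg}=0$. Under the assumptions of Theorem 3, it is broken up to a constant distortion that does not depend on $p_a$ or $p_u$.

**Sampling at a fixed rate is not enough.** Density control is suggested in [1]. Sampling only lowers $p_a$, so Theorem 3 still applies once $d$ is large. It does increase the number of classes that Algorithm 2 can publish securely.

**Limits of the guarantee.** Bounds such as (1) are standard evidence of computational hardness [25], but they do not exclude every polynomial-time attack. The constants and the required degree are large, and $\gamma$ is small and depends on the parameters. Real networks have clustering that this model lacks. We therefore do not certify any real dataset.

## 8. CONCLUSION AND FUTURE WORK

Under Assumption A and at large constant degree, security against low-rank scores costs a $\Theta(p_ap_u)$ fraction of the edges. With a sufficiently small multiple of that budget, no mechanism prevents efficient re-identification of nearly all users. The leading constant, small degrees, clustered graphs, and security from a standard cryptographic assumption remain open.

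## APPENDIX

## A. MATRIX LEMMAS

In Appendices A and B, all parameters except $n$ and $d$ are fixed. We write $o_*(x)$ for a quantity whose ratio to $x$ vanishes when first $n\to\infty$ and then $d\to\infty$, uniformly over mechanisms. The norm $\|\cdot\|$ is the operator norm.

Let $\chi^*(i)$ be the color of $w_i$, and let $V^\circ=\{i:\chi^*(i)\ne0\}$. For large $n$, each nonzero class of $\chi^*$ has at most $n/K$ users. Define
$$\nu_{\chi,\chi'}(A,B)=\sup_{X\in\mathcal X(\chi,\chi')}|F(A,B;X)|.$$
This is a seminorm in each argument. Since $F=\mathbb E_X\langle AX,XB\rangle$, Cauchy–Schwarz and the constraints on $X$ give
$$\nu_{\chi,\chi'}(A,B)\le\|A\|_F\|B\|_F.\tag{3}$$
Every $H\in\mathcal K(\chi')$ satisfies
$$\|H\|_F^2\le Kn\tau^2=81p_a\Delta n,\qquad\|H\|\le K\tau.\tag{4}$$

A *Poisson matrix of level $q\le2$* is symmetric, has zero diagonal, and has independent Poisson entries of mean at most $q\Delta/n$ above the diagonal. It satisfies $\|\mathbb EA\|_F\le q\Delta$. Its entries larger than one contribute $O(1)$ to $\mathbb E\|A\|_F^2$ as $n\to\infty$.

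Let $\varepsilon\circ A$ denote $A$ with independent uniform signs, applied symmetrically. If $A$ has independent entries above the diagonal and $\psi$ is convex, symmetrization gives
$$\mathbb E\psi(A-\mathbb EA)\le\mathbb E\psi(2\varepsilon\circ A).\tag{5}$$

**Lemma 1.** *Let $\Gamma$ be a simple graph on $n$ vertices with maximum degree at most $D$, where $D\ge1$, and girth $\Omega(\ln n)$. For $k=O(\ln n)$, at most $n(4D)^k(\ln n)^{O(1)}$ closed walks of length $2k$ use every edge an even number of times.*

*Proof.* Read the walk with a stack. A step that reverses the top edge is a pop, and every other step is a push. There are at most $4^k$ push–pop patterns.

The pattern determines which pushes are never popped. Say there are $2\ell$ of them. They form a non-backtracking walk that still uses every edge an even number of times, so it visits at most $\ell+1$ vertices. Given this reduced walk and the pattern, the other pushes have at most $D^{k-\ell}$ choices, and the pops are forced.

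Cut the reduced walk into $O(1)$ pieces shorter than half the girth. Each piece is a path. The union of two pieces is a forest, so they meet in at most one common subpath. That subpath is described by two positions, a length, and a direction. Hence there are $(\ln n)^{O(1)}$ possibilities for which times of the reduced walk visit equal vertices. Each possibility is realized by at most $nD^\ell$ walks. ∎

**Lemma 2.** *Let $A$ be a Poisson matrix with expected row sums at most $D/2$. It has a simple subgraph $\Gamma$, determined by $A$, with maximum degree at most $D$, girth $\Omega(\ln n)$, and $\mathbb E\|A-\Gamma\|_F^2\le4n+o(n)$.*

*Proof.* Delete all parallel edges and all edges on cycles shorter than $\ln n/(2\ln2\Delta)$. In expectation at most $(2\Delta)^\ell$ edges lie on $\ell$-cycles, so this costs $o(n)$.

Also delete all edges at vertices whose degree $Z$ exceeds $D$. On that event $Z\le4(Z-\mathbb EZ)^2/D$, so $\mathbb E[Z;Z>D]\le2$. ∎

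For $H\in\mathcal K(\chi')$, let $M(\tilde A,H)$ be the principal submatrix of $\tilde A\otimes H$ indexed by the pairs $(i,j)$ with $\chi^*(i)=\chi'(j)\ne0$. Since $\mathbb E_X\|X\|_F^2\le n$,
$$\nu_{\chi^*,\chi'}(\tilde A,H)\le n\|M(\tilde A,H)\|.\tag{6}$$

**Lemma 3.** *(i) For $\Gamma,k$ as in Lemma 1 and any fixed $H\in\mathcal K(\chi')$,*
$$\mathbb E\operatorname{tr}M(\varepsilon\circ\Gamma,H)^{2k}\le n^2(4D\tau^2)^k(\ln n)^{O(1)}.$$
*(ii) Let $A$ be a Poisson matrix of level $q$. Let $\chi'$ and $H\in\mathcal K(\chi')$ be jointly distributed with $A$ in any way, and let the signs be independent of all three. Then*
$$\mathbb E\,\nu_{\chi^*,\chi'}(\varepsilon\circ A,H)\le27n\Delta\sqrt{qp_a/K}+o_*(nd).$$

*Proof.* (i) Expand the trace over closed walks in $\Gamma[V^\circ]$. A walk with colors $r_0,\dots,r_{2k}=r_0$ contributes its sign times $\operatorname{tr}(H_{r_0r_1}\cdots H_{r_{2k-1}r_0})$. This trace has absolute value at most $n\tau^{2k}$. Only the walks counted in Lemma 1 have nonzero expected sign.

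(ii) Replace $A$ by the graph of Lemma 2 with $D=2q\Delta$. By (3) and (4), this costs $o_*(nd)$. Part (i) with $k=\lceil20\ln n\rceil$ gives
$$\mathbb E\|M\|\le(e^{1/20}+o(1))\,2\tau\sqrt{2q\Delta}\le3\tau\sqrt{q\Delta}.$$
Now use (6). ∎

**Lemma 4.** *If $B$ is a Poisson matrix of level $p_a$ supported on $V^\circ\times V^\circ$, then $\mathbb E\operatorname{dist}_F(B,\mathcal K(\chi^*))^2=o_*(nd)$.*

*Proof.* Squared distance to a convex set is convex, and $\|\mathbb EB\|_F\le\Delta$. By (5), it suffices to treat $2\varepsilon\circ B$.

Apply Lemma 2 to each unordered pair of colors, with $D=2p_a\Delta/K$. The total squared error is $O(K^2n)$ in expectation. By Lemma 1 with $k=\lceil2\ln n\rceil$ and Markov's inequality, each trimmed signed block has norm at most $3\sqrt D\le\tau/2$ with probability $1-o(1)$. When this fails, replace the block by zero, at expected squared cost $o(n)$. ∎

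**Lemma 5.** *Let $B$ be as in Lemma 4, and let $g_i=\sum_jB_{ij}^2$. There is a random variable $\xi$ with $\mathbb E\xi\le216p_a\Delta n/\sqrt K+o_*(nd)$ such that every $X\in\mathcal X(\chi^*,\chi^*)$ satisfies*
$$F(B,B;X)\le\sum_ig_iY_{ii}+\xi.$$

*Proof.* Write $B=\sum_eB_eE_e$, where $E_e$ is the adjacency matrix of the pair $e$. Expand $F(B,B;X)$ over ordered pairs $(e,f)$. The terms with $e=f=\{i,j\}$ sum to
$$\sum_{i<j}2B_{ij}^2\,\mathbb E_X[X_{ii}X_{jj}+X_{ij}X_{ji}]\le\sum_ig_iY_{ii}+n+\sum_{i,j}B_{ij}^2\mathbf 1\{B_{ij}\ge2\}.$$
The last two terms have expectation $o_*(nd)$.

Let $I$ be a uniformly random set of pairs. The terms with $e\ne f$ sum to $4\,\mathbb E_IF(B_I,B_{I^c};X)$, which is at most $4\,\mathbb E_I\nu_{\chi^*,\chi^*}(B_I,B_{I^c})$.

Given $I$, these two matrices are independent. Replace $B_{I^c}$ by its projection onto $\mathcal K(\chi^*)$, and center $B_I$. By Lemma 4, (3), and (4), this costs $o_*(nd)$ in expectation. Then (5) and Lemma 3(ii) give the bound $4\cdot2\cdot27\,p_a\Delta n/\sqrt K+o_*(nd)$. ∎

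## B. PROOF OF THEOREM 3

The analysis applies to every solution allowed in Step 4, so we may label the release by the true names. Put
$$\kappa=(8f_{\max}+2L)\sqrt c,\qquad\vartheta=\sqrt{2c+4\Lambda\kappa}.$$
Choose $L$ and then $c$ so that
$$\frac{324\Lambda^2}{\sqrt L}\le\frac{\lambda^2\eta}{32},\qquad2\Lambda\kappa+2\vartheta\le\frac{\lambda^2\eta}{32}.\tag{7}$$

Let $A$ and $B$ be the off-diagonal multiplicity matrices of $G^u[V^\circ]$ and $G^a[V^\circ]$. They are Poisson matrices of levels $p_u$ and $p_a$. Let $\Pi$ and $\Pi'$ be the coordinate projections onto $\{\chi=\chi^*\ne0\}$ and $\{\chi'=\chi^*\ne0\}$.

**Step 1: most colors survive.** Put $y=\sqrt c/K$. If $\chi'(i)\ne\chi^*(i)$, one of the following holds.

- The weight $w_i$ is within $2y$ of an interval endpoint. This covers a fraction at most $4yf_{\max}(K+1)+o(1)$ of the users.
- $|\deg_{G^a}(i)-p_adw_i|>yp_ad$. By Chebyshev's inequality, the expected fraction is at most $2/(y^2p_ad)$.
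- $|\deg_R(i)-\deg_{G^a}(i)|>yp_ad$. The expected fraction is at most $\delta_{\deg}/y\le2L\sqrt c$.

For $\chi$ there are no edits, and $y$ can be taken arbitrarily small. Hence
$$\mathbb E|\{\chi'\ne\chi^*\}|\le\kappa n+o_*(n),\qquad\mathbb E|\{\chi\ne\chi^*\}|=o_*(n).\tag{8}$$

Let $\omega=n^{-1}\sum_{j\in V^\circ}w_j\in[\lambda/2,1]$. For $i\in V^\circ$, put $\bar g_i=p_adw_i\omega$. The Poisson variance bound gives
$$p_ad\lambda^2/2\le\bar g_i\le p_ad\Lambda,\qquad\sum_{i\in V^\circ}\mathbb E|g_i-\bar g_i|=o_*(nd).\tag{9}$$

**Step 2: the input matrices are close to the ideal ones.** A user with $\chi\ne0$ has auxiliary degree at most $\Lambda p_ud$. So (8) gives
$$\mathbb E\|\hat A-\Pi A\Pi\|_F^2=o_*(nd).\tag{10}$$
In the release, count the edited pairs and the edges at miscolored users. This gives
$$\mathbb E\|\hat B-\Pi'B\Pi'\|_F^2\le(c+2\Lambda\kappa)p_adn+o_*(nd).$$

Let $B'$ be the projection of $B$ onto $\mathcal K(\chi^*)$. Then $\Pi'B'\Pi'\in\mathcal K(\chi')$, because its blocks are submatrices of blocks of $B'$ padded with zeros. Projection onto a convex set does not increase distances, so
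$$\|H-\Pi'B\Pi'\|_F\le\|\hat B-\Pi'B\Pi'\|_F+2\|B-B'\|_F.$$
By Lemma 4,
$$\mathbb E\|H-\Pi'B\Pi'\|_F^2\le\vartheta^2p_adn+o_*(nd).\tag{11}$$

**Step 3: the auxiliary noise is small.** Condition on $(G^a,R)$, which fixes $\chi'$ and $H$. The mechanism does not see $G^u$. So the entries of $A$ remain independent, and their mean is $p_uB$ plus a matrix of Frobenius norm at most $\Delta$. Apply (5) conditionally, and then Lemma 3(ii):
$$\mathbb E\,\nu_{\chi^*,\chi'}(A-p_uB,H)\le54\rho\Delta n/\sqrt K+o_*(nd).\tag{12}$$

If $X\in\mathcal X(\chi,\chi')$, then $\Pi X\in\mathcal X(\chi^*,\chi')$ and $\Pi X\Pi'\in\mathcal X(\chi^*,\chi^*)$. Compare in turn
$$F(\hat A,H;X),\quad F(A,H;\Pi X),\quad p_uF(B,H;\Pi X),\quad p_uF(B,B;\Pi X\Pi').$$
The three differences are controlled by (10), (12), and (11), respectively. Here we use (3), (4), and $\mathbb E\|B\|_F^2\le p_adn+O(1)$. Therefore, for all feasible $X$ at once,
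$$|F(\hat A,H;X)-p_uF(B,B;\Pi X\Pi')|\le\zeta,\tag{13}$$
where
$$\mathbb E\zeta\le\rho^2dn\,\big(54\Lambda^2/\sqrt L+\vartheta\big)+o_*(nd).$$

**Step 4: proof of (i).** Let $S=\{\chi=\chi'=\chi^*\ne0\}$. The matrix $X_0=\Pi\Pi'$ is feasible, and
$$F(B,B;X_0)\ge\sum_ig_i-2\sum_{i\in V^\circ\setminus S}g_i.$$
Compare the computed solution $X$ with $X_0$ using (13). Apply Lemma 5 to $\Pi X\Pi'$, whose diagonal second moments are at most those of $X$. We obtain
$$\sum_{i\in V^\circ}g_i(1-Y_{ii})\le2\sum_{i\in V^\circ\setminus S}g_i+\xi+\frac{2\zeta+1}{p_u}.$$

Every user who is not re-identified has $1-Y_{ii}\ge1/2$. Let $\mathrm{err}$ count these users in $V^\circ$. Take expectations, use (8) and (9), and divide by $p_adn$:
$$\frac{\lambda^2}4\cdot\frac{\mathbb E\,\mathrm{err}}n\le2\Lambda\kappa+\frac{324\Lambda^2}{\sqrt L}+2\vartheta+o_*(1)\le\frac{\lambda^2\eta}{16}+o_*(1).$$
Since $|V\setminus V^\circ|=\eta n/2+o(n)$, part (i) follows.

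**Step 5: proof of (ii).** Let $A^\sharp$ be a copy of $A$ independent of everything else. Apply Lemma 2 to $A+A^\sharp$ with $D=4p_u\Delta$. Give each remaining edge the sign $+$ if it came from $A$, and $-$ otherwise. Call the signed matrix $\tilde A$. Put
$$M=M(\tilde A,H),\qquad k=\lceil\ln n\rceil,\qquad\Phi=\mathbb E_{A^\sharp}\operatorname{tr}M^{2k}.$$
The trace is a sum over $K^{2k}$ color words. Each term is a trace of blocks of $\tilde A$ times a trace of blocks of $H$. The second factor depends only on the unlabeled release. Hence $\Phi$ has rank $n^{O(1)}$.

Under $Q$, the signs are independent and uniform given $A+A^\sharp$ and $R$. By Jensen's inequality and Lemma 3(i),
$$(\mathbb E_Q\Phi^2)^{1/2}\le(n^2\,\mathbb E_Q\operatorname{tr}M^{4k})^{1/2}\le n^{5/2}\big(36\rho\Lambda^2d/\sqrt K\big)^{2k}.$$

Under $P$, inequality (6) gives $n\|M\|\ge\langle\tilde A,\Pi'H\Pi'\rangle$. By Lemma 2 and the conditional mean in Step 3, the expectation of the right side is $p_u\mathbb E\langle\Pi'B\Pi',H\rangle+o_*(nd)$. By (7), (8), (9), and (11),
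$$\mathbb E_P\|M\|\ge\rho^2d\,\big(\omega^2-2\Lambda\kappa-\vartheta-o_*(1)\big)\ge\rho^2d\lambda^2/8.$$

The bound $\|M\|\le DK\tau$ does not depend on $n$. So restricting to $\mathcal E$ changes this expectation by $o(1)$. Jensen's inequality gives
$$\mathbb E_P[\Phi\mathbf 1_{\mathcal E}]\ge(\rho^2d\lambda^2/9)^{2k}.$$
By (7), the ratio of the two bounds is at least $32^{2k}n^{-5/2}>n$. ∎

## C. PROOFS OF THEOREM 4 AND COROLLARY 5

Constants in this appendix may depend on $d,J,K,p_a,p_u$. The users set aside are isolated, so we omit them from $R$ and $U$. We include the class labels in $O_U$. A polynomial in the entries of $R$ is *invariant* if it is unchanged by class-preserving permutations that fix each member of $U$.

### C.1 Distortion

The users set aside have $O(1)$ edges in expectation. Step 2 of Algorithm 2 costs at most $\sum_{r\le s}\ell_r\ell_sn_0+O(\sqrt n)\le Jn+o(n)$ edits in expectation.

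After Step 2, user $i\in V_r$ holds $Z_{is}\sim\mathrm{Bin}(h_{rs},w_i/W_r)$ slots toward $V_s$. Step 3 moves $\frac12\sum_{i,s}|Z_{is}-q_{rs}|$ slots, at a cost of at most two edits each. We have
$$\mathbb E|Z_{is}-q_{rs}|\le\frac{h_{rs}}{W_r}\Big|w_i-\frac{W_r}{n_r}\Big|+\sqrt{\frac{h_{rs}w_i}{W_r}},\qquad\sum_sh_{rs}\le p_adW_r.$$
By Cauchy–Schwarz, the square roots sum to at most $n\sqrt{Kp_ad}$. Dividing the total by $p_adn/2$ gives (2).

### C.2 The Mechanism Does Not Raise Polynomial Degree

Give each user of $V_r$ a set of $q_{rs}$ numbered half-edges toward $V_s$.

**Lemma 6.** *The graph $R$ is distributed as the result of independent uniform pairings of these half-edges in each block. If $f$ is a polynomial of degree at most $k$ in the entries of $G^a$, then $\mathbb E[f(G^a)\mid O_U]$ is an invariant polynomial of degree at most $k$ in $R$.*

*Proof.* The edges of one block of $G^a$ are the first $T$ terms of an i.i.d. sequence, where $T$ is an independent Poisson variable. The two ends of each term are independent. Fresh edges may be taken from the same sequence. So the slot owners after Step 2 are i.i.d. on each side, and they are independent of $T$ and of the discarded edges. A diagonal block has just one side.

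After Step 3, number each user's slots uniformly at random. On each side this defines a bijection from slots to half-edges. Let $\phi$ send each half-edge to the owner of its slot before Step 3. Permuting the slots preserves the law of the construction and does not change $\phi$. Hence the bijections are independent and uniform given $\phi$, the counts $T$, and the discarded edges.

It follows that the pairing $\sigma$ is uniform and independent of these data. Given $\sigma$ and these data, the fresh edges in each block form a uniform subset of its pairs, of a size determined by $T$.

Each entry of $G^a$ is a count of discarded edges plus a sum of indicators of the form "this pair of half-edges is in $\sigma$ and is not fresh". The map $\phi$ determines which pairs occur in the sum. Expand $f$ in these indicators. Averaging a monomial over the fresh subset gives a coefficient independent of $\sigma$, times the indicator that at most $k$ specified pairs lie in $\sigma$. Averaging over the other data changes only the coefficients.

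Now condition on $R$. Consider disjoint specified pairs, $j_e$ of which join the user pair $e$. By symmetry under renumbering half-edges, their probability of lying in $\sigma$ is a constant times $\prod_e(R_e)_{j_e}$, where $(x)_j$ is the falling factorial. This has degree at most $k$.

Finally, the law of $R$ is invariant under class-preserving permutations. So conditioning on $O_U$ averages over those that fix $U$. ∎

### C.3 Few Invariant Polynomials Remain

A *pattern* is a multigraph without isolated vertices. Its vertices are either *roots*, which are distinct members of $U$, or *free* vertices, which carry a class label. A pattern is a *core* if every free vertex has degree at least two. Its *excess* is its number of edges minus its number of free vertices.

**Lemma 7.** *For every $z>K$ there are $\gamma_1,C_1>0$ such that the following holds for large $n$ and $|U|\le n^{\gamma_1}$. There is an event $\mathcal E$, determined by $O_U$ and of probability $1-O(n^{-1/2})$, on which the invariant polynomials of degree at most $k$ span a space of dimension at most $C_1z^k$, for all $k\le n^{\gamma_1}$.*

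*Proof.* **Reduction to cores.** For a pattern $\Psi$ with edge multiplicities $j_e$, let $\mathrm{sub}(\Psi)$ be the sum of $\prod_e(R_e)_{j_e}$ over injective class-preserving placements of the free vertices outside $U$. These polynomials span the invariant polynomials, degree by degree.

Let $\hom(\Psi)$ be the sum over all class-preserving placements, using ordinary powers and doubling the diagonal of $R$. Modulo invariant polynomials of lower degree, $\hom(\Psi)$ is a positive multiple of $\mathrm{sub}(\Psi)$ plus a combination of terms $\mathrm{sub}(\Psi')$. Each $\Psi'$ is obtained by merging free vertices with one another or with members of $U$. This relation is triangular, so the polynomials $\hom(\Psi)$ also span.

If $\Psi$ has a free leaf, summing over the leaf gives a quota. So $\hom(\Psi)$ agrees with an invariant polynomial of lower degree on every possible release. If $\Psi$ is a core, so is each $\Psi'$. By induction on $k$, the polynomials $\mathrm{sub}(\Psi)$ for cores with at most $k$ edges suffice.

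**Counting cores.** Consider a core with $k\le n^{\gamma_1}$ edges and excess $x$. Then
$$2x=\sum_{v\text{ free}}(\deg v-2)+\sum_{v\text{ root}}\deg v.$$
Thus $0\le x\le k$, and at most $2x$ free vertices have degree three or more.

Some components are cycles of free vertices. Their lengths can be chosen in at most $\mathfrak p(k)$ ways, where $\mathfrak p(k)$ counts partitions of the integers up to $k$. We have $\mathfrak p(k)\le2^k$ and $\mathfrak p(k)=e^{O(\sqrt k)}$.

In the other components, suppress the free vertices of degree two. If $t\le2x$ free vertices remain, then $x+t\le3x$ paths remain. Each path is specified by two ends and a length. There are at most $K^k$ choices of class labels. The number of cores is therefore at most
$$K^k\,\mathfrak p(k)\,(2x+1)\big((2x+|U|)^2k\big)^{3x}\le K^k\,\mathfrak p(k)\,n^{10\gamma_1x}.\tag{14}$$

**Excluding dense cores.** The quotas are bounded, and each nonempty block has at least $n_0$ half-edges on each side. Any $k$ specified pairs thus occur with probability at most $(n_0-2k)^{-k}$. So a given core appears in $R$ with probability at most $n^{k-x}(C_2/n)^k=C_2^kn^{-x}$, for a constant $C_2\ge1$.

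Put $\theta=4\ln(2KC_2)$. Choose $\gamma_1\le1/50$ with $Ke^{10\gamma_1\theta}<z$. Let $\mathcal E$ be the event that $R$ contains no core with $k\le n^{\gamma_1}$ edges and excess $x>\theta k/\ln n$. For such cores, $(2KC_2)^k\le n^{x/4}$ and $k\le x\ln n$. By (14),
$$\Pr(\mathcal E^c)\le\sum_{x\ge1}(x\ln n)\,n^{-x(1-1/4-1/5)}=O(n^{-1/2}).$$

On $\mathcal E$, the excluded polynomials $\mathrm{sub}(\Psi)$ vanish. The number of other cores with at most $k$ edges is at most
$$\sum_{j\le k}(j+1)K^j\,\mathfrak p(j)\,e^{10\gamma_1\theta j}\le C_1z^k.\qquad∎$$

### C.4 Security

Choose $K<z<\rho^{-2}$, and take $\mathcal E$ from Lemma 7. Define
$$\mathcal T:L^2(G^u)\to L^2(O_U),\qquad\mathcal Tf=\mathbf 1_{\mathcal E}\,\mathbb E[f(G^u)\mid O_U].$$
The mechanism sees only $G^a$, so $\mathcal T$ factors through conditional expectation on $G^a$.

For a pair $e$ with underlying Poisson rate $v$,
$$\mathbb E\big[(1+t)^{G^u_e}e^{-tp_uv}\mid G^a_e\big]=(1+p_ut)^{G^a_e}e^{-p_ut\,p_av}.$$
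These are generating functions of the monic Charlier polynomials. For a Poisson variable of mean $x$, they form an orthogonal basis with squared norms $j!x^j$. So conditioning on $G^a$ sends each orthonormal product of total degree $j$ to $\rho^j$ times the corresponding orthonormal product in $G^a$.

Consequently, $\mathcal T$ has norm at most $\rho^{k+1}$ on the orthogonal complement of the polynomials of degree at most $k$. In particular, it is compact. For $k\le n^{\gamma_1}$, its rank on those polynomials is at most $C_1z^k$, by Lemmas 6 and 7. Its singular values therefore satisfy $s_j\le1$, and $s_j\le\rho^{k+1}$ whenever $j>C_1z^k$. For $N\le z^{\lfloor n^{\gamma_1}\rfloor}$,
$$\sum_{j\le N}s_j^2\le C_1\sum_{k\ge0}(z\rho^2)^k=:C^2<\infty.$$

Let $\Phi$ have rank at most $N$ and finite second moment under $Q$. Write $\Phi\mathbf 1_{\mathcal E}=\sum_j\alpha_j\beta_j$ with at most $N$ orthonormal functions $\beta_j$ supported on $\mathcal E$. Then $\sum_j\|\alpha_j\|_2^2\le\mathbb E_Q\Phi^2$. Ky Fan's maximum principle gives $\sum_j\|\mathcal T^*\beta_j\|_2^2\le\sum_{j\le N}s_j^2$. By Cauchy–Schwarz,
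$$\mathbb E_P[\Phi\mathbf 1_{\mathcal E}]=\sum_j\langle\alpha_j,\mathcal T^*\beta_j\rangle\le C(\mathbb E_Q\Phi^2)^{1/2}.$$
Taking $\gamma=\gamma_1/2$ proves Theorem 4. ∎

### C.5 Signatures

Condition on the attack's random choices. For a non-seed user $i$, let $U$ list $i$ and then the seeds. The indicator that the guess equals $i$ is a score of rank at most $\exp(n^\gamma)$, with one term per signature. Let $q_i$ be its mean under $Q$. By (1), the attack succeeds on $i$ with probability at most $C\sqrt{q_i}+O(n^{-1/2})$.

Under $Q$, the guess has the same law for all non-seed targets in one class. So the $q_i$ sum to at most one within each class. Summing over users gives at most $C\sqrt{Kn}+O(\sqrt n)$ successes, including the users set aside. ∎

## D. PROOFS OF THEOREMS 1 AND 2

**Theorem 1.** The lower bound and the attack follow from Theorem 3 with $\eta=0.01$, since $\delta_{\deg}\le\delta$ and $\rho\le1$.

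For the upper bound, if $\rho^2>1/2$, publish the empty graph. It is secure and has distortion $1<2\rho^2$. Otherwise take $K=\lceil\rho^{-2}\rceil-1$, so that $1/2\le K\rho^2<1$.

Let $h(w)=1-(1+w)^{-b}$. Divide $[0,\infty)$ into the preimages under $h$ of $K$ equal subintervals of $[0,1)$. Let $y_r$ be their left endpoints. If $w$ lies in cell $r$, concavity gives $1/K\ge(w-y_r)h'(w)$, so
$$0\le w-y_r\le\frac{(1+w)^{1+b}}{bK}.$$
Group users by cell. Their mean distance to the assigned endpoint is at most $C_\mu/K+o(1)$, where $C_\mu=b^{-1}\int(1+w)^{1+b}d\mu$.

Move at most $Kn/J+O(J)$ users so that the class sizes become multiples of $n_0$, and discard empty classes. The weights are uniformly integrable, because their laws and their means converge. So the extra mean distance tends to zero as $J\to\infty$. Replacing each $y_r$ by its class mean at most doubles the total distance.

Choose $J$ large and then $d$ large. By Theorem 4 the release is secure, and (2) gives $\limsup_n\delta\le5C_\mu/K\le10C_\mu\rho^2$. ∎

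**Theorem 2.** Put $\epsilon=(1-\delta_0)/3$. Call a user *light* if its weight is at most $\Lambda$. Choose $\Lambda$ so large that, with probability $1-o(1)$, at least $(\delta_0+2\epsilon)p_am$ pairs of distinct light users are adjacent in $G^a$. Also, $G^a$ has at most $2m$ edges with probability $1-o(1)$.

By Markov's inequality, the mechanism makes at most $(\delta_0+\epsilon)p_am$ edits with probability at least $\epsilon$. When all these events hold, $R$ has at most $3m$ edges and retains at least $\epsilon p_am$ of those pairs. Given $(G^a,R)$, each retained pair is adjacent in $G^u$ independently with probability at least $p_u$. If $\epsilon\rho^2d\ge6$, at least $2n$ of them are adjacent in $G^u$ with probability $1-o(1)$.

Let $\Phi$ indicate that $R$ has at most $3m$ edges and that some bijection maps $2n$ distinct non-loop adjacent pairs of $R$ to adjacent pairs of light users in $G^u$. Then $\mathbb E_P[\Phi\mathbf 1_{\mathcal E}]\ge\epsilon-o(1)$ for every event $\mathcal E$ of probability $1-o(1)$. A union bound gives
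$$\mathbb E_Q\Phi^2\le n!\,2^{3m}(\Lambda^2d/n)^{2n}\to0.$$
Hence (1) fails. ∎
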